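\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Polynomial-time algorithms for zero-sum stochastic games with the risk-sensitive average criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} Chen, Guo, Guo and Zhang computed $\eps$-saddle points of finite zero-sum risk-sensitive average games that are irreducible and have a small risk parameter. We remove both hypotheses and show that a stationary $\eps$-saddle point of every finite game can be computed in deterministic time polynomial in the binary length of the data and in $\log(1/\eps)$. The proof combines a rounding rule for the selectors of a discounted equation with the recent search method for maximum-norm contractions. The same rule gives an elementary iteration whose length is explicit and independent of the transition law, and the sharp convergence rate of value iteration. When the value is constant, as it is in irreducible games, an exact Markov saddle point can be computed in polynomial time per stage. Examples show that the rounding is needed and that, in general, exact optimality for the minimizer is as hard as the square-root sum problem.

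\section{Introduction}

In a stochastic game \cite{S53}, two players act simultaneously and jointly control a Markov chain. The risk-sensitive average criterion, which goes back to Howard and Matheson \cite{HM72}, evaluates their policies by the growth rate of an exponential moment of the accumulated cost.

Saddle points for this criterion have been obtained under ergodicity conditions by Basu and Ghosh \cite{BG14} for countable state spaces, by B\"auerle and Rieder \cite{BR17} for Borel spaces, and by Ghosh et al.\ \cite{GGPP23} for unbounded costs. For a single controller and finitely many states, Cavazos-Cadena and Hern\'andez-Hern\'andez \cite{CH11} proved that discounted approximations converge to the optimal cost under any communication structure. For finite games, convergence of the normalized finite-horizon values follows from the work of Bolte, Gaubert and Vigeral \cite{BGV15}.

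The computation of saddle points was taken up by Chen, Guo, Guo and Zhang \cite{CGGZ25}. Their main result \cite[Theorem 4.1]{CGGZ25} produces a stationary $\eps$-saddle point if the chain is irreducible under all pairs of deterministic stationary policies and
\begin{equation}\label{small}
0<\theta<\frac{-\ln(1-\gamma)}{|E|M_c}.
\end{equation}
Here $\theta$ is the risk parameter, $E$ the state space, $M_c$ the span of the cost and $\gamma$ an irreducibility coefficient. Their algorithm calls a value iteration that is shown to stop, but no bound on its length is given. For the related entropy games, in which the players move in turn, complexity bounds were obtained when a structural parameter is fixed \cite{AGGG19,AGKS22} or the game is irreducible \cite{AGNT23}. More recently, OpenAI \cite{O26} gave a polynomial-time method for approximating fixed points of maximum-norm contractions; see also Fearnley \cite{F26}. Asadi et al.\ \cite{ACIT26} extended it to approximate the values of risk-neutral average games. Their theorem does not produce policies. Indeed, in risk-neutral games stationary $\eps$-optimal policies may fail to exist \cite{BF68} or may need doubly exponentially small probabilities \cite{HKM09}.

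This paper treats all finite risk-sensitive games, with no condition on the transition law or on the size of $\theta$. The value may then depend on the initial state, and the Shapley equation, on which the method of \cite{CGGZ25} rests, may have no positive solution.

First, we show that suitably rounded selectors of a discounted equation are nearly optimal from every initial state, with an explicit discount (Proposition \ref{key}). The existence of the value is a by-product. This gives an elementary algorithm for the value and for $\eps$-saddle points, whose number of iterations does not depend on the transition law. It also shows that value iteration has error at most $((|E|-1)\ln n+O(1))/(\theta n)$ after $n$ steps (Theorem \ref{thm-value} and Algorithm \ref{alg1}). Second, we prove our main result: \emph{a stationary $\eps$-saddle point can be computed in time polynomial in the binary length of the game and of $\eps$} (Theorem \ref{main} and Algorithm \ref{alg2}). Costs and $\theta$ are given in binary, so the numbers $e^{\theta c}$ may be doubly exponentially large. Third, we reach $\eps=0$ with Markov policies, for the maximizer in every game and for both players when the value is constant (Corollary \ref{exact}). Finally, examples show that the rate of value iteration and the size of the probabilities are sharp, and explain the restriction in the exact result.

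Several ingredients are borrowed. Discounting the logarithmic operator is the device of \cite{CH11}. The search procedure of \cite{O26}, in the form proved in \cite{ACIT26}, is used as a black box in Section 4; Section 3 does not depend on it. The gaps between sorted coordinates are also manipulated, for another purpose, in \cite[Section 4]{ACIT26}, and truncating a nonnegative matrix is familiar from positive linear programming \cite{LN93}. The main new step is Proposition \ref{key}.

Section 2 fixes the model. Section 3 contains the rounding argument and the elementary algorithm, Section 4 the polynomial-time algorithm, and Section 5 the examples.

\section{The game model}

As in \cite{CGGZ25}, a game is a collection
\[
G(\theta)=\{\theta,E,A,B,(A(i),B(i),i\in E),P(j|i,a,b),c(i,a,b)\}
\]
with $\theta>0$ and finite sets $E$, $A$, $B$. In state $i$, players 1 and 2 simultaneously choose actions $a$ and $b$ from the nonempty sets $A(i)\subset A$ and $B(i)\subset B$. Player 1 pays $c(i,a,b)$ to player 2, and the next state is drawn from $P(\cdot|i,a,b)$. Adding a constant to $c$ only shifts the criterion, so we assume $\min c=0$. Put
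\[
d:=|E|,\qquad m:=\max_{i\in E}\max\{|A(i)|,|B(i)|\},\qquad M_c:=\max c,\qquad K:=\theta M_c,
\]
and let $p$ be the smallest positive transition probability. We write $\|\cdot\|$ for the maximum norm. Functions and inequalities are applied to vectors coordinatewise.

\begin{defn}
A policy $\pi=\{\pi_n\}$ of player 1 assigns to each history $(i_0,a_0,b_0,\dots,i_n)$ a distribution on $A(i_n)$. It is Markov if this distribution depends only on $n$ and $i_n$, and stationary if it depends only on $i_n$. Policies $\sigma=\{\sigma_n\}$ of player 2 are defined in the same way.
\end{defn}

Let $X_n,A_n,B_n$ be the state and the actions at time $n$, and $Y_n$ the history ending with $X_n$. An initial state $i$ and policies $\pi,\sigma$ determine a law $\PP_i^{\pi,\sigma}$ with expectation $\EE_i^{\pi,\sigma}$. Set
\[
Z_n:=e^{\theta\sum_{k=0}^{n-1}c(X_k,A_k,B_k)},\qquad
J(i,\pi,\sigma):=\limsup_{n\to\infty}\frac1{\theta n}\ln\EE_i^{\pi,\sigma}[Z_n].
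\]
The lower value $\underline J(i):=\sup_\sigma\inf_\pi J(i,\pi,\sigma)$ is at most the upper value $\overline J(i):=\inf_\pi\sup_\sigma J(i,\pi,\sigma)$. If they agree on $E$, the game has the value $J^*:=\underline J=\overline J$.

\begin{defn}
Let $\eps\ge0$. A policy $\pi$ is $\eps$-optimal if $J(i,\pi,\sigma)\le J^*(i)+\eps$ for all $i$ and $\sigma$. A policy $\sigma$ is $\eps$-optimal if $J(i,\pi,\sigma)\ge J^*(i)-\eps$ for all $i$ and $\pi$. A pair of such policies is an $\eps$-saddle point. For $\eps=0$ we speak of optimal policies and saddle points. A function $\rho$ with $\|\rho-J^*\|\le\eps$ is an $\eps$-approximation of the value.
\end{defn}

\begin{rem}
All our guarantees come from bounds valid at every horizon, so they also hold with $\liminf$ in the definition of $J$. Hence the case $\theta<0$ is covered by replacing $(\theta,c)$ with $(-\theta,-c)$ and exchanging the players.
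\end{rem}

\section{On the computation of the value by iteration}

Let $q(j|i,a,b):=e^{\theta c(i,a,b)}P(j|i,a,b)$. For $h:E\to[0,\infty)$ and distributions $\mu$ on $A(i)$ and $\nu$ on $B(i)$, define
\begin{equation}\label{L}
\LL^{\mu,\nu}h(i):=\sum_{a,b,j}\mu(a)\nu(b)q(j|i,a,b)h(j),\qquad
\LL h(i):=\min_\mu\max_\nu\LL^{\mu,\nu}h(i).
\end{equation}
In a superscript, an action stands for its Dirac measure and a stationary policy for its distribution at the current state. Thus $\LL h(i)$ is the value of a matrix game. A \emph{mini-max selector} of $h$ for $\LL$ is a pair of stationary policies that are optimal in these matrix games at all states. The Shapley equation is $\LL h=\lambda h$.

For all policies and all $w:E\to[0,\infty)$,
\begin{equation}\label{cond}
\EE_i^{\pi,\sigma}[Z_{n+1}w(X_{n+1})\mid Y_n]=Z_n\,\LL^{\pi_n(\cdot|Y_n),\sigma_n(\cdot|Y_n)}w(X_n).
\end{equation}
Using a mini-max selector of $\LL^{n-k-1}\one$ at each time $k<n$, we deduce that
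\begin{equation}\label{horizon}
\LL^n\one(i)=\inf_\pi\sup_\sigma\EE_i^{\pi,\sigma}[Z_n]=\sup_\sigma\inf_\pi\EE_i^{\pi,\sigma}[Z_n].
\end{equation}

Fix an accuracy $\eta\in(0,1/20]$. We need the following notation.

\begin{itemize}
\item[i)] Let
\begin{equation}\label{const}
D:=\Big\lceil\frac{2m}\eta\Big\rceil,\quad \Gamma:=\frac{e^K}\eta,\quad
\kappa:=\frac{\eta}{d\,\Gamma^{d-1}},\quad
\Delta:=\frac{e^{K+2}D}{\max\{p,\kappa\}},\quad \Lambda:=\frac{e^{K+2}D}{p}.
\end{equation}
Then $1<\Gamma\le\Delta\le\Lambda$. Since $D\ge40$ and $D\ge1/\eta$, we have $\Delta\le e^{dK+2}Dd\eta^{-d}\le e^{dK}D^{4d}$. Choose $\alpha$ with
\begin{equation}\label{alpha}
0<\alpha\le\frac{\eta}{d^2(K+4\ln D)},\qquad\text{so that}\qquad \alpha d\ln\Delta\le\eta .
\end{equation}

\item[ii)] Put $\widetilde q(j|i,a,b):=\max\{q(j|i,a,b),\kappa\}$ if $P(j|i,a,b)>0$, and $\widetilde q(j|i,a,b):=0$ otherwise. Define $\tL^{\mu,\nu}$ and $\tL$ by \eqref{L} with $\widetilde q$ in place of $q$. We have
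\[
q\le\widetilde q\le q+\kappa,\qquad 1\le\sum_jq(j|i,a,b)\le e^K,\qquad \sum_j\widetilde q(j|i,a,b)\le e^K+\eta\le e^{K+\eta}.
\]
The positive entries of $q$ are at least $p$, and those of $\widetilde q$ are at least $\max\{p,\kappa\}$.

\item[iii)] For $x\in\mathbb R^E$ let $Tx:=\ln\tL(e^x)$. The map $T$ is monotone and commutes with the addition of constants, so it is nonexpansive. Also $0\le T0\le K+\eta$. Hence $T/(1+\alpha)$ is a contraction that maps the cube $[0,(K+\eta)/\alpha]^E$ into itself. Its fixed point $x^*$ satisfies
\begin{equation}\label{fix}
Tx^*=(1+\alpha)x^*,\qquad 0\le\alpha x^*\le K+\eta.
\end{equation}
\end{itemize}

Both of our algorithms solve \eqref{fix} approximately and then round.

\begin{defn}
Let $x\in\mathbb R^E$, $h:=e^x$ and $g:=\alpha x$, and let $\mu,\nu$ be stationary policies. We call $(x,\mu,\nu)$ an \emph{$\eta$-certificate} if $0\le g\le K+1$ and, for all $i\in E$, $a\in A(i)$ and $b\in B(i)$,
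\begin{equation}\label{cert}
\tL^{\mu,b}h(i)\le e^{g(i)+\eta}h(i),\qquad \tL^{a,\nu}h(i)\ge e^{g(i)-\eta}h(i).
\end{equation}
Its \emph{rounded pair} $(\varphi,\psi)$ is given by
\begin{equation}\label{round}
\varphi(a|i):=\frac{\lfloor D\mu(a|i)\rfloor}{\sum_{a'\in A(i)}\lfloor D\mu(a'|i)\rfloor},\qquad
\psi(b|i):=\frac{1+\lfloor(D-m)\nu(b|i)\rfloor}{\sum_{b'\in B(i)}\big(1+\lfloor(D-m)\nu(b'|i)\rfloor\big)}.
\end{equation}
\end{defn}

Thus player 1 drops rare actions, while player 2 gives some weight to every action. The first denominator in \eqref{round} lies in $[D-m,D]$ and the second is at most $D$. Since $1-m/D\ge1-\eta/2\ge e^{-\eta}$, we get
\begin{equation}\label{round2}
\varphi\le e^\eta\mu,\qquad \varphi(a|i)\in\{0\}\cup[1/D,1],\qquad \psi\ge e^{-\eta}\nu,\qquad \psi(b|i)\ge1/D.
\end{equation}

\begin{prop}\label{key}
Let $(\varphi,\psi)$ be the rounded pair of an $\eta$-certificate, and let $i\in E$ and $n\ge0$.
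\begin{itemize}
\item[\rm(a)] For every $\sigma$, we have $g(X_n)\le g(i)+\eta$ almost surely under $\PP_i^{\varphi,\sigma}$, and
\[
\EE_i^{\varphi,\sigma}[Z_n]\le\Lambda^{d-1}e^{n(g(i)+4\eta)}.
\]
\item[\rm(b)] For every $\pi$,
\[
\EE_i^{\pi,\psi}\big[Z_n\one_{\{g(X_n)\ge g(i)-\eta\}}\big]\ge\Lambda^{-(d-1)}e^{n(g(i)-6\eta)}.
\]
\end{itemize}
\end{prop}

\begin{proof}
By \eqref{cert} and \eqref{round2}, for all $k\in E$, $a\in A(k)$ and $b\in B(k)$,
\begin{equation}\label{cert2}
\tL^{\varphi,b}h(k)\le e^{g(k)+2\eta}h(k),\qquad \tL^{a,\psi}h(k)\ge e^{g(k)-2\eta}h(k).
\end{equation}

{\bf Step 1:} We split $E$ into blocks on which $g$ is nearly constant.

List the states so that $h(i_1)\le\dots\le h(i_d)$. Given $R\in(1,\Delta]$, cut the list between $i_l$ and $i_{l+1}$ whenever $h(i_{l+1})>Rh(i_l)$. Call the pieces $R$-blocks, and call a block higher than another if it comes later in the list. If $j$ and $k$ lie in the same $R$-block, then by $g=\alpha\ln h$ and \eqref{alpha},
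\begin{equation}\label{block}
h(j)\le R^{d-1}h(k),\qquad |g(j)-g(k)|\le\eta.
\end{equation}
For $R'\ge R$, define $w=w_{R,R'}$ by $w(i_1)=1$ and
\[
\frac{w(i_{l+1})}{w(i_l)}=
\begin{cases}R'&\text{if there is a cut between $i_l$ and $i_{l+1}$},\\ h(i_{l+1})/h(i_l)&\text{otherwise}.\end{cases}
\]
Then $1\le w\le(R')^{d-1}$, and $w/h$ is constant on each block. If $j$ is in a higher block than $k$, then $h(j)>Rh(k)$ and $w(j)\ge R'w(k)$.

{\bf Step 2:} We prove (a), using $\Delta$-blocks and $u:=w_{\Delta,\Delta}$.

Suppose that $\varphi(a|k)P(j|k,a,b)>0$. Keeping a single term in \eqref{cert2} gives
\[
\frac{\max\{p,\kappa\}}{D}\,h(j)\le\tL^{\varphi,b}h(k)\le e^{K+2}h(k),
\]
that is, $h(j)\le\Delta h(k)$. So under $\varphi$ the state never moves to a higher block. Started at $i$, it stays in the union $F$ of the block of $i$ and the lower blocks. By \eqref{block}, $g\le g(i)+\eta$ on $F$.

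Let $k\in F$ and $b\in B(k)$. In $\LL^{\varphi,b}u(k)/u(k)$, the states in the block of $k$ contribute at most $e^{g(k)+2\eta}$, by \eqref{cert2} and $q\le\widetilde q$. The states in lower blocks contribute at most $e^K/\Delta\le\eta$. As $g\ge0$,
\[
\LL^{\varphi,b}u(k)\le(e^{g(k)+2\eta}+\eta)u(k)\le e^{g(k)+3\eta}u(k)\le e^{g(i)+4\eta}u(k).
\]
By \eqref{cond} and induction, $\EE_i^{\varphi,\sigma}[Z_nu(X_n)]\le e^{n(g(i)+4\eta)}u(i)$. Since $1\le u\le\Lambda^{d-1}$, part (a) follows.

{\bf Step 3:} We prove (b), using $\Gamma$-blocks.

Let $U$ be the union of the block of $i$ and the higher blocks, and put $v:=w_{\Gamma,\Lambda}\one_U$. We claim that
\begin{equation}\label{sub}
\LL^{a,\psi}v(k)\ge e^{g(k)-5\eta}v(k)\qquad\forall k\in U,\ a\in A(k).
\end{equation}
Fix $k$ and $a$, and let $C$ be the block of $k$.

\emph{Case 1: $P(j|k,a,b)>0$ for some $b$ and some $j$ in a block higher than $C$.} Then $j\in U$, and this single term gives
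\[
\LL^{a,\psi}v(k)\ge\frac pD\,\Lambda v(k)=e^{K+2}v(k)\ge e^{g(k)}v(k).
\]

\emph{Case 2: there are no such $b$ and $j$.} Then every $j$ with $\widetilde q(j|k,a,b)>0$ for some $b$ satisfies $h(j)\le\Gamma^{d-1}h(k)$, and satisfies $h(j)<h(k)/\Gamma$ if $j\notin C$. Using $\widetilde q\le q+\kappa$ in \eqref{cert2}, we obtain
\[
e^{g(k)-2\eta}\le\frac{\LL^{a,\psi}(h\one_C)(k)}{h(k)}+\frac{e^K}\Gamma+d\kappa\Gamma^{d-1}
\le\frac{\LL^{a,\psi}v(k)}{v(k)}+2\eta .
\]
Since $g\ge0$ and $\eta\le1/20$, we have $e^{g(k)-2\eta}-2\eta\ge(1-4\eta)e^{g(k)}\ge e^{g(k)-5\eta}$. This proves \eqref{sub}.

By \eqref{block}, $g\ge g(i)-\eta$ on $U$, and $v$ vanishes outside $U$. Therefore $\LL^{a,\psi}v(k)\ge e^{g(i)-6\eta}v(k)$ for all $k\in E$ and $a\in A(k)$. By \eqref{cond} and induction, $\EE_i^{\pi,\psi}[Z_nv(X_n)]\ge e^{n(g(i)-6\eta)}v(i)$. Part (b) follows from $v(i)\ge1$ and $v\le\Lambda^{d-1}\one_{\{g\ge g(i)-\eta\}}$.
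\end{proof}

We can now state the main result of this section.

\begin{thm}\label{thm-value}
The following statements hold for every finite game and every $\theta>0$.
\begin{itemize}
\item[\rm(a)] Let $x_0:=0$, $x_{n+1}:=Tx_n/(1+\alpha)$ and
\begin{equation}\label{N}
N:=\big\lceil(1+1/\alpha)\ln(1+K/\eta)\big\rceil .
\end{equation}
If $(\mu,\nu)$ is a mini-max selector of $e^{x_N}$ for $\tL$, then $(x_N,\mu,\nu)$ is an $\eta$-certificate.
\item[\rm(b)] The value exists. Every $\eta$-certificate satisfies
\begin{equation}\label{gJ}
g-6\eta\le\theta J^*\le g+4\eta,
\end{equation}
and its rounded pair is a $(10\eta/\theta)$-saddle point.
\item[\rm(c)] For all $n\ge1$ and $i\in E$,
\[
\big|\ln\LL^n\one(i)-n\theta J^*(i)\big|\le(d-1)\Big(\ln n+K+\ln\frac{300m}p\Big)+\frac12 .
\]
\end{itemize}
\end{thm}

\begin{proof}
(a) The iterates stay in the cube of iii), so $0\le\alpha x_N\le K+1$. By contraction and the inequality $\ln(1+\alpha)\ge\alpha/(1+\alpha)$,
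\[
\|Tx_N-(1+\alpha)x_N\|=(1+\alpha)\|x_{N+1}-x_N\|\le(1+\alpha)^{-N}(K+\eta)\le\eta.
\]
Exponentiating gives \eqref{cert}.

(b) For any $\eta$-certificate, Proposition \ref{key} gives
\begin{equation}\label{guar}
\theta J(i,\varphi,\sigma)\le g(i)+4\eta,\qquad \theta J(i,\pi,\psi)\ge g(i)-6\eta\qquad\forall i,\pi,\sigma.
\end{equation}
Hence $g-6\eta\le\theta\underline J\le\theta\overline J\le g+4\eta$. By (a), certificates exist for arbitrarily small $\eta$. So the value exists and \eqref{gJ} holds. The last assertion follows from \eqref{gJ} and \eqref{guar}.

(c) Take $\eta=1/(20n)$. Then $D=40mn$ and $\Lambda\le300e^Kmn/p$. By \eqref{horizon}, Proposition \ref{key} and \eqref{gJ}, the left side in (c) is at most $(d-1)\ln\Lambda+10n\eta$.
\end{proof}

Parts (a) and (b) prove that Algorithm \ref{alg1} is correct.

\begin{algorithm}[ht]
\caption{(An iteration for the value and an $\eps$-saddle point.)}\label{alg1}
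\begin{algorithmic}
\STATE {\bf Input:} A finite game and $\eps>0$.
\STATE {\bf Step 1} (Initialization): Put $\eta=\min\{1/20,\theta\eps/10\}$ and $x_0=0$. Take $D$ and $\kappa$ from \eqref{const}, the largest $\alpha$ allowed by \eqref{alpha}, and $N$ from \eqref{N}.
\STATE {\bf Step 2} (Iteration): For $n=0,\dots,N-1$, compute $x_{n+1}=Tx_n/(1+\alpha)$ by solving $d$ matrix games.
\STATE {\bf Step 3} (Rounding): Find a mini-max selector $(\mu,\nu)$ of $e^{x_N}$ for $\tL$ and apply \eqref{round}.
\STATE {\bf Output:} The $\eps$-approximation $\alpha x_N/\theta$ of the value and the $\eps$-saddle point $(\varphi,\psi)$.
\end{algorithmic}
\end{algorithm}

\begin{rem}
For $\theta\eps\le1/2$, the number of iterations is
\[
N=O\Big(\frac{d^2}{\eps}\Big(M_c+\frac1\theta\ln\frac m{\theta\eps}\Big)\ln\Big(2+\frac{M_c}\eps\Big)\Big),
\]
with an absolute constant. The transition law does not appear, because the small positive weights were raised to $\kappa$. Like the algorithms of \cite{CGGZ25}, Algorithm \ref{alg1} uses exact real arithmetic. The bound is not polynomial in the binary lengths of $\eps$, $\theta$ and $c$.
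\end{rem}

\section{On the computation of saddle points in polynomial time}

In this section $\theta$, $c$, $P$, $\eps$ and $\eta$ are rational and written in binary, and time means the number of bit operations. We use the following search theorem.

\begin{lem}[{\cite{O26}; \cite[Theorem 2.5]{ACIT26}}]\label{search}
Let $S:\mathbb Z^d\to\{-1,1\}^d$. Call $(s,\bar y)\in\{-1,1\}\times\mathbb Z^d$ consistent with $S$ if, for all $y\in\mathbb Z^d$ and all $i$,
\[
s(\bar y_i-y_i)=\max_j s(\bar y_j-y_j)\ge0\quad\Longrightarrow\quad S_i(y)=s.
\]
There is a deterministic algorithm that, given $d$, an integer $\tau\ge0$ and query access to $S$, returns $z\in\mathbb Z^d$ such that $s(\bar y-z)\le0$ for every consistent pair $(s,\bar y)$ with $\|\bar y\|\le2^\tau$. The number of queries, the binary lengths of the queries and of $z$, and the time spent outside the queries are polynomial in $d$ and $\tau$.
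\end{lem}

The theorem in \cite{ACIT26} is stated for targets that are sums of few signed powers of two. Lemma \ref{search} is the case of at most $\tau+1$ terms with exponents at most $\tau$.

To answer the queries we must evaluate $T$. The entries of the matrix games may have exponentially many digits, so they cannot be passed directly to a linear program. The next proposition deals with this.

\begin{prop}\label{eval}
Given the game, $\eta$, a state $i$, a vector $x\in\mathbb Q^E$ and a rational $\delta\in(0,1]$, one can compute in deterministic polynomial time a rational $t$ and rational distributions $\mu$ on $A(i)$ and $\nu$ on $B(i)$ such that
\begin{equation}\label{evaleq}
\tL^{\mu,b}(e^x)(i)\le e^{t+\delta}\quad\forall b\in B(i),\qquad
\tL^{a,\nu}(e^x)(i)\ge e^{t-\delta}\quad\forall a\in A(i).
\end{equation}
In particular, $|t-Tx(i)|\le\delta$.
\end{prop}

\begin{proof}
Let $\zeta:=\delta/4$ and $Q_{ab}:=\sum_j\widetilde q(j|i,a,b)e^{x(j)}$. Recall that for rationals $R>0$ and $s$, the numbers $\ln R$ and $\min\{e^s,R\}$ can be approximated to a given rational absolute error in polynomial time.

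The positive terms of $Q_{ab}$ have logarithms
\[
x(j)+\max\{\theta c(i,a,b)+\ln P(j|i,a,b),\ d\ln\eta-\ln d-(d-1)K\}.
\]
Approximate these by rationals $s_j$, and write $\ln\sum_je^{s_j}=s+\ln\sum_je^{s_j-s}$ with $s=\max_js_j$. The last sum lies in $[1,d]$, so absolute approximations of its terms suffice. In this way we compute rationals $\ell_{ab}$ with $|\ell_{ab}-\ln Q_{ab}|\le\zeta$.

Put $\ell:=\min_a\max_b\ell_{ab}$, $H_{ab}:=e^{\ell_{ab}-\ell}$ and $R:=2m/\zeta$. Compute a rational matrix $H'$ with
\[
\min\{H_{ab},R\}\le H'_{ab}\le\min\{H_{ab},R\}+\zeta/m.
\]
By linear programming, find its value $\omega$ and optimal distributions $\mu'$ for the minimizing row player and $\nu$ for the column player. Since $\min_a\max_bH_{ab}=1$, every row of the nonnegative matrix $H'$ has an entry at least $1$, and some row has all entries at most $2$. Thus $1/m\le\omega\le2$, and
\[
\sum_bH_{ab}\nu(b)\ge\omega-\zeta/m\ge(1-\zeta)\omega\qquad\forall a.
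\]
If row $a$ of $H$ has an entry larger than $R$, then $\mu'(a)R\le\omega\le2$. These rows therefore have total $\mu'$-mass at most $2m/R=\zeta$. Delete them and normalize $\mu'$ to obtain $\mu$. On the remaining rows $H\le H'$, so
\[
\sum_a\mu(a)H_{ab}\le\omega/(1-\zeta)\qquad\forall b.
\]
Let $t$ be a rational within $\zeta$ of $\ell+\ln\omega$. Since $e^{\ell-\zeta}H\le Q\le e^{\ell+\zeta}H$ and $1-\zeta\ge e^{-2\zeta}$, the last two displays give \eqref{evaleq}.
\end{proof}

\begin{thm}\label{main}
There is a deterministic algorithm that, given any finite game $G(\theta)$ with rational data and any rational $\eps>0$, computes the following in time polynomial in the binary length of the input:
\begin{itemize}
\item[\rm(a)] a rational $\eps$-approximation of the value;
\item[\rm(b)] a stationary $\eps$-saddle point $(\varphi,\psi)$ in which each distribution $\varphi(\cdot|i)$ and $\psi(\cdot|i)$ has a common denominator at most $\lceil20m\max\{2,1/(\theta\eps)\}\rceil$.
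\end{itemize}
\end{thm}

\begin{proof}
With $D$ as in \eqref{const}, set
\begin{equation}\label{par}
\eta:=\min\Big\{\frac1{20},\frac{\theta\eps}{10}\Big\},\qquad
\alpha:=\frac\eta{d^2(K+4D)},\qquad r:=\frac\eta8,\qquad \xi:=\frac{\alpha r}3 .
\end{equation}
These are rationals of polynomial length, and $\alpha$ satisfies \eqref{alpha}. Let $\tau$ be the least integer with $2^\tau\ge(K+1)/(\alpha\xi)$. It is bounded by a polynomial in the input length. The bound in (b) equals $D$. So by Theorem \ref{thm-value}(b) it suffices to compute a rational $\eta$-certificate in polynomial time.

{\bf Step 1:} We define the queries.

For $y\in\mathbb Z^E$ and $i\in E$, let $t_i(y)$ be the number computed by Proposition \ref{eval} with $x=\xi y$ and $\delta=\xi$. Put
\begin{equation}\label{sign}
S_i(y):=\begin{cases}1&\text{if }t_i(y)\ge(1+\alpha)\xi y_i,\\-1&\text{otherwise}.\end{cases}
\end{equation}
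The procedure is deterministic, so $S$ is a function, and it is computable in polynomial time.

{\bf Step 2:} We exhibit two consistent pairs.

With $x^*$ from \eqref{fix}, let
\[
y^-:=\lfloor(x^*-r)/\xi\rfloor,\qquad y^+:=\lceil(x^*+r)/\xi\rceil .
\]
These vectors are used only in the analysis. By \eqref{fix}, $\|y^\pm\|\le(K+\eta+\alpha r+\alpha\xi)/(\alpha\xi)\le2^\tau$.

Let $x=\xi y$, and suppose that $\beta:=\xi(y^-_i-y_i)=\max_j\xi(y^-_j-y_j)\ge0$. Then $x\ge x^*-r-\xi-\beta$ and $x(i)\le x^*(i)-r-\beta$. By the properties of $T$ and \eqref{fix},
\[
Tx(i)-(1+\alpha)x(i)\ge-(r+\xi+\beta)+(1+\alpha)(r+\beta)\ge\alpha r-\xi=2\xi .
\]
As $|t_i(y)-Tx(i)|\le\xi$, we get $S_i(y)=1$. Hence $(1,y^-)$ is consistent.

Suppose instead that $\beta:=\xi(y_i-y^+_i)=\max_j\xi(y_j-y^+_j)\ge0$. Then $x\le x^*+r+\xi+\beta$ and $x(i)\ge x^*(i)+r+\beta$. It follows that $Tx(i)-(1+\alpha)x(i)\le\xi-\alpha r=-2\xi$, so $S_i(y)=-1$. Hence $(-1,y^+)$ is consistent.

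{\bf Step 3:} We compute the certificate.

By Steps 1 and 2, Lemma \ref{search} returns in polynomial time a vector $z$ with $y^-\le z\le y^+$. Put $x:=\max\{\xi z,0\}$. Since $x^*\ge0$, we have $\|x-x^*\|\le r+\xi\le\eta/6$. Consequently $0\le\alpha x\le K+1$ and
\[
\|Tx-(1+\alpha)x\|\le(2+\alpha)\|x-x^*\|\le\eta/2 .
\]
At each state $i$, apply Proposition \ref{eval} to $x$ with $\delta=\eta/4$, and call the resulting distributions $\mu(\cdot|i)$ and $\nu(\cdot|i)$. The corresponding number $t$ is within $3\eta/4$ of $x(i)+\alpha x(i)$. So \eqref{evaleq} implies \eqref{cert}, and $(x,\mu,\nu)$ is an $\eta$-certificate.
\end{proof}

The procedure is summarized in Algorithm \ref{alg2}.

\begin{algorithm}[ht]
\caption{(A polynomial-time algorithm for $\eps$-saddle points.)}\label{alg2}
\begin{algorithmic}
\STATE {\bf Input:} A finite game with rational data and a rational $\eps>0$.
\STATE {\bf Step 1} (Initialization): Compute the parameters in \eqref{par} and the integer $\tau$.
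\STATE {\bf Step 2} (Search): Run the algorithm of Lemma \ref{search} on the map \eqref{sign}. From its output $z$, form $x=\max\{\xi z,0\}$.
\STATE {\bf Step 3} (Rounding): Obtain $(\mu,\nu)$ from Proposition \ref{eval} at $x$ with $\delta=\eta/4$, and apply \eqref{round}.
\STATE {\bf Output:} The $\eps$-approximation $\alpha x/\theta$ of the value and the $\eps$-saddle point $(\varphi,\psi)$.
\end{algorithmic}
\end{algorithm}

Increasing the accuracy during play gives exact optimality. For an integer $s\ge0$, let $(\varphi^s,\psi^s)$ be the output of Algorithm \ref{alg2} for $\eps=2^{-s-1}/\theta$. Fix an integer $s_0\ge0$. Let $\pi^*$ and $\sigma^*$ be the Markov policies that use $\varphi^s$ and $\psi^s$ at time $n$, where $s=s_0+\lfloor\log_2(n+1)\rfloor$. Let $\varrho$ be the smallest positive difference between two coordinates of $\theta J^*$, with $\varrho:=\infty$ if $J^*$ is constant.

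\begin{cor}\label{exact}
The decision rules of $\pi^*$ and $\sigma^*$ at time $n$ are computable in time polynomial in the binary length of the game, $s_0$ and $\log(n+2)$. Moreover:
\begin{itemize}
\item[\rm(a)] $\sigma^*$ is optimal for player 2, in every game and for every $s_0$.
\item[\rm(b)] If $2^{-s_0}\le\varrho$, then $(\pi^*,\sigma^*)$ is a saddle point. This holds with $s_0=0$ whenever the value is constant, and in particular for all irreducible games.
\end{itemize}
\end{cor}

\begin{proof}
The time bound follows from Theorem \ref{main}. Index $s$ corresponds to $\eta_s=2^{-s}/20$; write $D_s$ and $\Lambda_s$ for the associated constants. By \eqref{gJ}, $g(j)\le g(k)+\eta_s$ implies $\theta J^*(j)\le\theta J^*(k)+11\eta_s$. If $2^{-s}\le\varrho$, then $11\eta_s<\varrho$, so this forces $J^*(j)\le J^*(k)$. For such $s$, Proposition \ref{key} and \eqref{gJ} give, for all $k\in E$, $l\ge0$, $\pi$ and $\sigma$,
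\begin{gather}
\EE_k^{\varphi^s,\sigma}[Z_l]\le\Lambda_s^{d-1}e^{l(\theta J^*(k)+10\eta_s)},\qquad
\PP_k^{\varphi^s,\sigma}\big(J^*(X_l)\le J^*(k)\big)=1,\label{ph1}\\
\EE_k^{\pi,\psi^s}\big[Z_l\one_{\{J^*(X_l)\ge J^*(k)\}}\big]\ge\Lambda_s^{-(d-1)}e^{l(\theta J^*(k)-10\eta_s)}.\label{ph2}
\end{gather}
Index $s$ is used during a phase of length $2^{s-s_0}$. For $l$ at most this length, $10\eta_sl\le1/2$. Also $\ln\Lambda_s=O(s+1)$, and $O(\ln n)$ phases begin before time $n$. Hence the terms $(d-1)\ln\Lambda_s+10\eta_sl$ of these phases add up to $O(\ln^2n)$. The constants here depend only on the game and $s_0$. Given the history at the start of a phase, the opponent's continuation is again a policy, so \eqref{ph1} and \eqref{ph2} can be applied phase by phase.

(a) Let $s_1$ be the least $s\ge s_0$ with $2^{-s}\le\varrho$, and let its phase begin at time $n_1$. Taking $l=1$ in \eqref{ph2} shows that for all $k$ and $a\in A(k)$ there are $b$ and $j$ with $P(j|k,a,b)>0$ and $J^*(j)\ge J^*(k)$. Before time $n_1$, the policy $\sigma^*$ gives every action probability at least $1/D_{s_1}$. Thus, for every $\pi$,
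\[
\PP_i^{\pi,\sigma^*}\big(J^*(X_{n_1})\ge J^*(i)\big)\ge(p/D_{s_1})^{n_1}>0 .
\]
Restrict the expectation of $Z_n$ to this event and to the event that $J^*$ does not decrease across any later phase. By $Z_{n_1}\ge1$ and \eqref{ph2}, we get $\ln\EE_i^{\pi,\sigma^*}[Z_n]\ge n\theta J^*(i)-O(\ln^2n)$. This proves (a).

(b) Now \eqref{ph1} applies in every phase, and gives $\ln\EE_i^{\pi^*,\sigma}[Z_n]\le n\theta J^*(i)+O(\ln^2n)$ for every $\sigma$. So $\pi^*$ is optimal. Irreducible games have a constant value by \cite[Proposition 3.1]{CGGZ25}.
\end{proof}

\begin{rem}
If transitions are deterministic and only one player has a choice in each state, then $J^*$ is the value of the mean-payoff game \cite{ZP96}, for every $\theta$. Indeed, optimal positional policies of that game guarantee $n$ times its value, up to a constant, on every path of length $n$. Any proof of Theorem \ref{main} therefore includes a polynomial-time algorithm for mean-payoff games, which explains the appeal to Lemma \ref{search}. We make no claim about the practical speed of Algorithm \ref{alg2}.
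\end{rem}

\section{Examples on the sharpness of the results}

Put $c_0:=\theta^{-1}\ln2$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for $n\ge1$.

\begin{exm}\label{ex}
Let $E=\{1,\dots,d\}$ with $d\ge2$. State $1$ is absorbing and has cost $c_1$. In each state $i\ge2$, both players have actions $0$ and $1$. The pair $(1,1)$ leads to $i-1$, and the other pairs leave the state unchanged. The pair $(0,0)$ costs $c_0$, and the others cost $0$.
\end{exm}

With $z=h(i)$ and $y=h(i-1)$, the matrix game at a state $i\ge2$ is
\begin{equation}\label{mat}
M(z,y):=\begin{pmatrix}2z&z\\z&y\end{pmatrix},\qquad\text{with value }\ 2z-\frac{z^2}{y}\in[z,y]\ \text{ if }0<z\le y.
\end{equation}
To check the value, let each player choose action $1$ with probability $z/y$.

\begin{prop}\label{sharp}
In Example \ref{ex} the following hold.
\begin{itemize}
\item[\rm(a)] If $c_1=c_0$, then $J^*\equiv c_0$ and $\LL^n\one(d)\asymp n^{-(d-1)}e^{n\theta c_0}$. The Shapley equation has no positive solution.
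\item[\rm(b)] If $c_1=c_0$ and $0\le\eps<c_0$, every stationary $\eps$-optimal policy $\psi$ of player 2 satisfies $0<\psi(1|2)\le2\theta\eps$.
\item[\rm(c)] If $c_1=2c_0$ and $0\le\eps<c_0$, no mini-max selector for $\LL$ of a positive function is an $\eps$-saddle point.
\end{itemize}
\end{prop}

\begin{proof}
(a) By \eqref{mat} and induction, $\LL^n\one(i)$ is nonincreasing in $i$. Let $f_n(i):=2^n/\LL^n\one(i)$, so that $f_n(1)=1$. For $i\ge2$, \eqref{mat} gives $f_{n+1}(i)=f_n(i)/(1-t/2)$ with $t=f_n(i-1)/f_n(i)\in(0,1]$. Since $1+t/2\le(1-t/2)^{-1}\le1+t$,
\[
\tfrac12f_n(i-1)\le f_{n+1}(i)-f_n(i)\le f_n(i-1).
\]
Induction on $i$ gives $f_n(i)\asymp n^{i-1}$, and Theorem \ref{thm-value}(c) gives $J^*\equiv c_0$. A positive solution of $\LL h=\lambda h$ would imply $\LL^n\one(d)\asymp\lambda^n$, which is false.

(b) Start in state $2$ and let $t=\psi(1|2)$. If $t=0$, player 1 pays nothing by always choosing $1$. So $t>0$. If player 1 always chooses $0$, the expectation of $Z_n$ is $(2-t)^n$. Thus $1-t/2\ge e^{-\theta\eps}\ge1-\theta\eps$.

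(c) Always choosing $0$ shows that $J^*(2)\le c_0$. In $M(z,y)$ with $z,y>0$, row $0$ concedes $2z$, while a small positive weight on row $1$ concedes less. So every mini-max selector has $\varphi(1|2)>0$. By choosing $1$, player 2 then reaches state $1$ with positive probability and obtains $2c_0$.
\end{proof}

Part (a) shows that the term $(d-1)\ln n$ in Theorem \ref{thm-value}(c) is attained with a negative sign. The usual Jordan block attains it with a positive sign: let state $1$ be absorbing with cost $0$, and let each $i\ge2$ have cost $c_0$ and lead to $i$ or $i-1$ with equal probabilities. Then $J^*\equiv0$ and $\LL^n\one(d)=\sum_{k<d}\binom nk\asymp n^{d-1}$.

Part (b) shows that denominators of order $1/(\theta\eps)$ are necessary in Theorem \ref{main}, and that $\sigma^*$ in Corollary \ref{exact} cannot in general be stationary. Part (c) shows that the scheme of \cite{CGGZ25}, which outputs an unrounded selector of a positive function, cannot work for all games.

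We finish with the condition in Corollary \ref{exact}(b). The square-root sum problem asks whether $\Sigma:=\sum_{l=1}^k\sqrt{u_l}$ exceeds $t$, for positive integers $u_1,\dots,u_k,t$ given in binary. We know of no polynomial-time algorithm for it. Etessami and Yannakakis \cite{EY08} used it to prove hardness results for risk-neutral games.

\begin{prop}
The square-root sum problem reduces in polynomial time to computing the first decision rule of an optimal policy of player 1, even for $\theta=1$ and $m=2$.
\end{prop}

\begin{proof}
The number $\Sigma$ is rational only if every $u_l$ is a perfect square, and that case can be decided directly. So assume $\Sigma\ne t$. Put $V:=2\sum_lu_l$ and $W:=kV$. The states are $0,1,\dots,k$, a reference state $o$, a sink $\partial$ and an initial state $\iota$.

There are no choices at $0$ and $o$, and each player has two actions at $l=1,\dots,k$. To these states attach the following linear forms in $h$, one for each pair of actions:
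\[
0:\ \frac Vt\sum_{l=1}^kh(l),\qquad o:\ h(o),\qquad
l:\ \frac12M(h(l),h(0))+\frac{u_l}{2V^2}h(0)\begin{pmatrix}1&1\\1&1\end{pmatrix}.
\]
The coefficients of each form sum to at most $W$. Let the probability of moving to $j$ be the coefficient of $h(j)$ divided by $W$, send the remaining mass to $\partial$, and let the cost be $W$. The sink is absorbing with cost $0$. At $\iota$ the cost is $0$, and player 1 chooses whether the next state is $0$ or $o$. This game has polynomial size. With $\lambda:=e^W/W>1$, we have $J^*(o)=\ln\lambda$.

For $s\in(0,2)$, define $h$ on the closed set $\{0,\dots,k,\partial\}$ by $h(0)=1$, $h(l)=s\sqrt{u_l}/V\le1$ and $h(\partial)=0$. By \eqref{mat},
\[
\LL h(0)=\lambda\,\frac{s\Sigma}t,\qquad \LL h(l)=\lambda\Big(h(l)+\frac{(1-s^2)u_l}{2V^2}\Big).
\]
If $\Sigma>t$, take $s<1$ close to $1$. Then $\LL h\ge\lambda'h$ for some $\lambda'>\lambda$, so $J^*(0)>\ln\lambda$ by Theorem \ref{thm-value}(c). If $\Sigma<t$, take $s>1$ close to $1$ and then raise $h(\partial)$ to a small positive number. By continuity and $\lambda>1$, we get $\LL h\le\lambda'h$ for some $\lambda'<\lambda$, so $J^*(0)<\ln\lambda$.

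In both cases $J^*(\iota)=\min\{J^*(0),J^*(o)\}$. If player 1 moves with positive probability to the state of larger value, player 2 can secure that larger value by playing optimally from there. So an optimal policy moves to $o$ with probability one if $\Sigma>t$, and to $0$ with probability one if $\Sigma<t$.
\end{proof}

\end{document}
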